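# Online Optimization of Asymptotically Stable Systems With Perception Errors and Unknown Time Scales

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies feedback optimization of a nonlinear plant whose state and cost gradients are perceived with bounded errors, when the speeds of the plant and of the disturbance are both unknown. Inputs and disturbances range over compact sets. The plant has a Lipschitz steady-state map and is only asymptotically stable, with a known common domain of attraction. The projected gradient flow of the steady-state problem is asymptotically stable on the whole input set. We construct one controller for all such plants. It runs a speed-limited gradient flow and pauses at random times. Suppose that the disturbance is slow enough and independent of this randomization, and that the perception errors are small enough. Then, almost surely, the tracking error exceeds a prescribed level during only $O(\sqrt t\log^4t)$ of the first $t$ time units. The admissible perception error does not depend on the plant dynamics. For strongly convex costs, the level is $K(\lambda(Kv)+\delta)$. Here $v$ is the disturbance speed, $\delta$ is the perception error, $\lambda$ measures the lag of the plant, and $K$ depends only on static data. This level is optimal up to constants in the worst case. Even for exponentially stable plants, no single controller with a plant-independent perception tolerance reduces the exceptional time to $o(\sqrt t)$, and no deterministic one reduces it to $o(t)$.

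## I. Introduction

Optimization algorithms are increasingly used as feedback controllers that keep a physical system near its best operating point [2]. Their attraction is that they need a steady-state model and no dynamic one. In many systems, the feedback signals are supplied by learned components, such as a network that recovers the state from images [1], [3].

Within this setting, Cothren, Bianchin, and Dall'Anese [1] proved that a projected gradient flow with learned perception is input-to-state stable (ISS). Their theorem requires an exponentially stable plant and a strongly convex cost. It also requires a gain below a threshold computed from a Lyapunov function of the plant, so dynamic information returns through the tuning. They left open the case in which plant and controller are each only asymptotically stable. In that case there may be no stabilizing constant gain at all (Section VI).

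In this work, we treat the asymptotically stable case with a controller that is told no rate of any kind. The difficulty is one of attribution. When the perceived state keeps moving, the disturbance may be drifting, and the controller should speed up. The controller may instead be exciting the plant by chasing perception errors, and it should slow down. We show that random pauses separate these explanations, and we determine, up to logarithms, how much time this costs.

*Prior works.* Gain bounds based on quantitative stability properties of the plant appear in [1], [4]–[6]. Time-scale separation is avoided in [7] under a dominance condition that couples the plant and the cost. The parameters of the optimization algorithm are adapted online in [8]. Without exponential stability, singular perturbation theory gives practical stability for a sufficiently small, plant-dependent gain [9]–[11], and state-dependent gains can be designed from known ISS estimates [12]. Decreasing or adaptive gains remove the tuning when exogenous signals are constant [13]–[15], but a gain that tends to zero cannot follow a persistent drift. To our knowledge, none of these works gives one controller with a tracking bound on the whole class of asymptotically stable plants.

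We also acknowledge several ideas on which we build. Normalized gradient flows are analyzed in [16]. Discarding candidate controllers from a list is classical [17], [18]. Private randomization is used to authenticate measurements in [19]. The square-root balance between inspections and missed events is familiar from "apple tasting" [20].

*Contributions.* We make three contributions, under the assumptions of Section II.

First, one randomized controller attains any prescribed accuracy on every asymptotically stable plant, outside a time set of measure $O(\sqrt t\log^4t)$, when the drift and the perception errors are small (Theorem 1). The admissible drift depends on the plant dynamics. The admissible perception error does not.

Second, for strongly convex costs, the same controller attains the level $K(\lambda(Kv)+\delta)$ without knowing $\lambda$, $v$, or $\delta$ (Theorem 2). In the worst case, knowing the plant improves this level only by a constant (Proposition 2).

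Third, for the guarantee of Theorem 1, the exponent $1/2$ is optimal and randomization is necessary (Theorem 3). Our bounds are asymptotic and are not ISS estimates. Theorem 3 shows that the exceptional times cannot be removed.

*Organization.* Section II formulates the problem. Section III presents the controller and its guarantees, and Section IV specializes them to neural networks. Section V proves the lower bounds, Section VI gives an example, and Section VII concludes.

## II. Preliminaries and Problem Formulation

*Notation.* We write $\|\cdot\|$ for the Euclidean norm, $\mathcal B[r]$ for the closed ball of radius $r$ about the origin, and $\Pi_{\mathcal C}$ for the projection onto $\mathcal C$. Bounds on derivatives hold almost everywhere. A power of two is a number $2^i$ with $i\in\mathbb Z$.

### A. Model of the Plant

Consider
$$\dot x=f(x,u,w_t),\qquad x\in\mathbb R^n,\quad u\in\mathcal C,\quad w_t\in\mathcal W,\tag{1}$$
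where $f$ is locally Lipschitz, $\mathcal C\subset\mathbb R^m$ is compact and convex, and $\mathcal W\subset\mathbb R^{n_w}$ is compact. A solution with constant $(u,w)$ is called *frozen*.

**Assumption 1 (*Steady-state map*).** There are a map $h:\mathcal C\times\mathcal W\to\mathbb R^n$ and a constant $\ell_h>0$ such that $f(h(u,w),u,w)=0$ and $h$ is $\ell_h$-Lipschitz in each argument. A compact set $\mathcal S\supseteq h(\mathcal C\times\mathcal W)$ is known. □

**Assumption 2 (*Asymptotic stability*).** For a known $r_0>0$ and every constant $(u,w)$, the equilibrium $h(u,w)$ is asymptotically stable and attracts every point of $\mathcal X_0:=\mathcal S+\mathcal B[r_0]$. □

Assumption 2 keeps the common domain of attraction used in [1] and drops the exponential rate. For globally asymptotically stable plants, any $r_0$ will do. We always take $x(0)\in\mathcal X_0$ and $u(0)\in\mathcal C$.

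The *lag* is $\tilde x:=x-h(u,w_t)$. A solution of (1) is *gated* if $u$ is locally Lipschitz and $\dot u=0$ whenever $x\notin\mathcal X_0$. The next lemma is a version of classical results on slowly varying systems [9], [10]. It is proved in Appendix A.

**Lemma 1 (*Existence of a lag function*).** Under Assumptions 1–2, there exist $s_0>0$, a compact set $\mathcal K$, and a nondecreasing $\lambda:(0,s_0]\to(0,\infty)$ with $\lambda(0^+)=0$ such that the following holds. Every gated solution with $\|\dot w\|\le s_0$ stays in $\mathcal K$ and satisfies
$$\|\tilde x(t_2)\|\le\tfrac12\|\tilde x(t_1)\|+\lambda(s)\tag{2}$$
whenever $s\le s_0$, $t_2-t_1\ge\lambda(s)/s$, and $\|\dot u\|,\|\dot w\|\le s$ on $[t_1,t_2]$.

If all frozen solutions from $\mathcal X_0$ satisfy $\|\tilde x(t)\|\le ce^{-at}\|\tilde x(0)\|$ for some $a,c>0$, one can take $\lambda(s)=Ts$ with $T$ constant. □

We call any such $\lambda$ a *lag function*, and fix one, with its $s_0$ and $\mathcal K$, for each plant. Iterating (2) gives a time $t(s)$ such that
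$$\|\tilde x\|\le3\lambda(s)\quad\text{once }\|\dot u\|,\|\dot w\|\le s\text{ has held for the last }t(s)\text{ time units.}\tag{3}$$

### B. Target Control Problem

The goal is to track the solution of
$$\min_{u\in\mathcal C}\ \Phi(u,w_t):=\phi(u)+\psi(h(u,w_t)).\tag{4}$$
In [1], $h$ is *additive*, that is, $h(u,w)=h_u(u)+h_w(w)$. If $H$ is the Jacobian of $h_u$, then $\nabla_u\Phi(u,w)=F(h(u,w),u)$, where
$$F(x,u)=\nabla\phi(u)+H(u)^\top\nabla\psi(x).\tag{5}$$
We need neither additivity nor the form (5). For a map $F$ and a step $\eta>0$, define
$$G(u,w):=\Pi_{\mathcal C}\{u-\eta F(h(u,w),u)\}-u.$$

**Assumption 3 (*Asymptotically stable controller*).** The map $F$ is locally Lipschitz, and $\ell_F$-Lipschitz in $x$. For each constant $w$, the flow $\dot u=G(u,w)$ on $\mathcal C$ has an asymptotically stable equilibrium $J(w)$ that attracts all of $\mathcal C$. □

In the case (5), $\dot\Phi\le-\|G\|^2/\eta$ along this flow. The stability requirement therefore holds for every $\eta$ if (4) has a single stationary point for each $w$, with or without convexity. The next assumption is used only for explicit error levels.

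**Assumption 4 (*Strong convexity*).** For each $w$, the map $u\mapsto F(h(u,w),u)$ is $\mu$-strongly monotone and $\ell$-Lipschitz on $\mathcal C$, and $\eta<2\mu/\ell^2$. □

We call $(\mathcal C,\mathcal W,h,F,\eta,\mathcal S,r_0)$ the *static data*. They are fixed from now on, and a *plant* is any $f$ satisfying Assumptions 1–2 with these data. Set $u_t^*=J(w_t)$, $x_t^*=h(u_t^*,w_t)$, and $z=(x-x_t^*,u-u_t^*)$. The *exceptional time* at level $\varepsilon$ is
$$\mathcal T_\varepsilon(t):=\operatorname{meas}\{t'\in[0,t]:\|z(t')\|>\varepsilon\}.$$

### C. Optimal Regulation with Unknown Time Scales

The controller receives a state estimate $\hat x$ and evaluates $F$ with an error $e$. It therefore has access to
$$\hat G:=\Pi_{\mathcal C}\{u-\eta(F(\hat x,u)+e)\}-u.$$

**Assumption 5 (*Properties of the signals*).** The disturbance is a fixed Lipschitz function of time with $\|\dot w\|\le s_0$. The errors $\hat x-x$ and $e$ are measurable and non-anticipating, and $\|\hat x-x\|\le r_0/4$ at all times. □

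Non-anticipating means that the errors may depend in any way on what has already happened, but not on the controller's future actions. Disturbances and noises that are independent of the controller's randomization are covered by conditioning.

The signals are *$(v,\delta)$-bounded* if Assumption 5 holds and, from some deterministic time on,
$$\|\dot w\|\le v,\qquad\|\hat x-x\|\le\delta,\qquad\|e\|\le\delta.$$
From that time on, with $b:=\max\{1,\eta(1+\ell_F)\}$,
$$\|\hat G-G(u,w_t)\|\le b(\|\tilde x\|+\delta).\tag{6}$$

**Problem 1 (*One controller for all plants*).** Design a controller, depending only on the static data, with the following property. For every $\varepsilon>0$ there is $\delta>0$ such that, for every plant, there is $v>0$ for which all $(v,\delta)$-bounded signals give $\mathcal T_\varepsilon(t)=o(t)$ almost surely. □

The order of the quantifiers means that the accuracy required of the perception system can be specified before the dynamics are known.

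## III. General Analysis of Gradient-Flow Controllers with Random Pauses

### A. Algorithm Description

Fix a Lipschitz function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ within distance $r_0/2$ of $\mathcal S$ and vanishes at distance $3r_0/4$ or more. Let $\mathcal G_k$ be the set of powers of two in $[1/k,k]$. All random draws below are independent.

---

**Algorithm 1: Optimization with Random Pauses**

For each round $k=1,2,\dots$, list the pairs $(r,s)\in\mathcal G_k^2$ in order of nondecreasing $r$. Select the first pair, and set the *records* $R_\tau=0$ for $\tau\in\mathcal G_k$. Repeat the following *cycle* $2^k$ times.

1. **Run.** For an exponentially distributed time $U$ of mean $2^k$, apply
$$\dot u=s\,\chi(\hat x)\,\frac{\hat G}{\max\{\|\hat G\|,1/k\}}.\tag{7}$$
Let $t$ be the time at which the run ends.
2. **First pause.** Hold $u$ on $[t,t+k]$, and measure $A_\tau=\|\hat x(t+\tau)-\hat x(t)\|$ for $\tau\in\mathcal G_k$. Raise an *alarm* if $U\ge2k$ and
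$$\|\hat G(t)\|>r\quad\text{or}\quad A_\tau>R_\tau+r\ \text{ for some }\tau\in\mathcal G_k.$$
3. **Transfer.** Draw $\bar u$ uniformly from $\mathcal C$, and apply $\dot u=\chi(\hat x)(\bar u-u)/\sqrt k$ on $[t+k,t+2k]$. If $h$ is additive, one may instead keep holding $u$.
4. **Second pause.** Hold $u$ on $[t+2k,t+3k]$. For $\tau\in\mathcal G_k$, measure $B_\tau=\|\hat x(t+2k+\tau)-\hat x(t+2k)\|$ and set $R_\tau\leftarrow\max\{R_\tau,B_\tau\}$.
5. **Switch.** If the current pair has raised $k^2$ alarms in this round, select the next pair, if there is one.

---

A pair $(r,s)$ represents the hypothesis that speed $s$ achieves accuracy $r$. In late rounds the plant has settled by the second pause, so the records measure motion caused by the disturbance, up to a small error. A large lag relaxes during the first pause, exceeds the records, and raises an alarm.

The disturbance can also exceed the records and raise a false alarm. Because the pauses are randomly timed, it is at least as likely to move in this way during a second pause. This raises a record by a fixed amount with probability bounded below. Records are bounded, so false alarms are rare.

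### B. Analysis of Algorithm 1

In every phase, $\dot u$ is a nonnegative multiple of a vector from $u$ to a point of $\mathcal C$. Hence $u$ stays in $\mathcal C$. By Assumption 5, $\chi(\hat x)=0$ if $x\notin\mathcal X_0$, and $\chi(\hat x)=1$ if $\|\tilde x\|\le r_0/4$. The solution is thus gated, exists for all time, and stays in $\mathcal K$.

**Theorem 1 (*Tracking for asymptotically stable interconnections*).** Let Assumption 3 hold. For every $\varepsilon>0$ there is $\delta>0$, depending only on $\varepsilon$ and the static data, with the following property. For every plant there is $v>0$ such that, under Algorithm 1 and any $(v,\delta)$-bounded signals,
$$\mathcal T_\varepsilon(t)=O(\sqrt t\log^4t)\quad\text{almost surely.}\tag{8}$$
□

**Theorem 2 (*Tracking level for strongly convex costs*).** Let Assumptions 3–4 hold. There is a constant $K$, depending only on the static data, with the following property. Consider any plant, any $\delta\ge0$, and any $v>0$ with $Kv\le s_0$ and $\lambda(Kv)\le r_0/12$. Under Algorithm 1 and any $(v,\delta)$-bounded signals, (8) holds with
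$$\varepsilon=K\big(\lambda(Kv)+\delta\big).\tag{9}$$
□

The proofs are in Appendix B. The constant implicit in (8) is random and depends on the plant, the signals, and $\varepsilon$. Since $z$ is bounded, (8) implies
$$\int_0^t\|z(t')\|\,dt'\le\varepsilon t+O(\sqrt t\log^4t).$$

For an exponentially stable plant, (9) becomes $K^2Tv+K\delta$. This has the form of the ultimate bound in [1, Thm. 1]. The gain condition there is the minimum of $2\mu/\ell^2$ and a term built from Lyapunov constants of the plant. Only the first term remains here.

## IV. Optimization with Neural Network Perception

We now combine the state and cost perception schemes of [1]. Let $F$ be given by (5), where $\nabla\phi$ and $\nabla\psi$ are Lipschitz with constants $\ell_u$ and $\ell_x$, and $H$ is Lipschitz with $\|H\|\le\ell_H$. The estimate is $\hat x=\hat p(q(x))$, where $q$ generates the observations and $\hat p$ is a network. The gradients in (5) are replaced by centered differences, with step $\varrho$, of networks $\hat\phi$ and $\hat\psi$.

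**Proposition 1 (*Simultaneous state and cost perception*).** Let the assumptions of Theorem 2 on the static data, the plant, and $v$ hold, and let $\|\dot w\|\le v$. Suppose that $\hat p\circ q$, $\hat\phi$, and $\hat\psi$ are locally Lipschitz, and that

- $\|\hat p(q(x))-x\|\le\varepsilon_p\le r_0/4$ on a neighborhood of $\mathcal K$;
- $|\hat\phi-\phi|\le\varepsilon_\phi$ on $\mathcal C+\mathcal B[\varrho]$;
- $|\hat\psi-\psi|\le\varepsilon_\psi$ on $\mathcal K+\mathcal B[\varrho+r_0/4]$.

Then Algorithm 1 satisfies (8)–(9) with
$$\delta=\max\Big\{\varepsilon_p,\ \sqrt m\Big(\frac{\varepsilon_\phi}{\varrho}+\frac{\ell_u\varrho}{2}\Big)+\ell_H\sqrt n\Big(\frac{\varepsilon_\psi}{\varrho}+\frac{\ell_x\varrho}{2}\Big)\Big\}.$$
□

*Proof.* While $x$ is in the stated neighborhood, the solution is gated. By Lemma 1, it therefore never leaves $\mathcal K$. By Taylor's theorem, a centered difference of $\psi$ is within $\ell_x\varrho/2$ of the corresponding partial derivative. Replacing $\psi$ by $\hat\psi$ changes it by at most $\varepsilon_\psi/\varrho$. The same argument applies to $\phi$. The signals are thus $(v,\delta)$-bounded, and Theorem 2 applies. ∎

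**Remark 1 (*Online training*).** The networks may be retrained during operation, as long as Assumption 5 holds. It suffices that the errors fall below $\delta$ after a random finite time. To see this, apply the theorems to the errors clipped at $\delta$ after time $j$, for each integer $j$. In particular, if $\dot w$ and the errors tend to zero, Theorem 1 shows that the time average of $\|z\|$ tends to zero. □

## V. Fundamental Limits

In this section, a controller is any causal rule, possibly using a random seed, that maps the history of $\hat x$ to a measurable input in $\mathcal C$ and yields well-posed closed loops. Its memory is unrestricted.

We use the static data
$$\mathcal C=[-1,1],\quad\mathcal W=[-1,1]\times[0,1]^2,\quad h(u,w)=(u+w_1,\,0,\,w_2),$$
with $\phi=0$, $\psi(x)=\|x\|^2/2$, $\eta=r_0=1$, and $\mathcal S=h(\mathcal C\times\mathcal W)$. Subscripts now denote components. Here $F=x_1$, $u^*=-w_1$, and $x^*=(0,0,w_2)$, and Assumptions 3–4 hold.

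### A. The Exceptional Time

For $\alpha>0$ and $\beta\ge0$, consider
$$\begin{aligned}\dot x_1&=-x_1+u+w_1,\\ \dot x_2&=-x_2+\alpha|x_1-u-w_1|,\\ \dot x_3&=-x_3+w_2+\min\{w_3,\beta|x_2|\}.\end{aligned}\tag{10}$$
Each of these cascades is globally Lipschitz and globally exponentially stable, uniformly in $(u,w)$. The state $x_2$ measures the recent motion of $x_1$. When $w_3>0$, this motion displaces $x_3$ just as $w_2$ does.

**Theorem 3 (*Optimality of the square root and necessity of randomization*).** For these static data:

(a) no controller solves Problem 1 with $o(\sqrt t)$ in place of $o(t)$;

(b) no deterministic controller solves Problem 1.

Both claims hold even if only the plants (10) are considered, with $x(0)=0$, $e=0$, and signal bounds valid from time zero. □

*Proof.* Suppose that a controller contradicts (a) or (b). Let $\delta\le1/4$ be a perception tolerance for $\varepsilon=1/4$, and put $\alpha=\delta/4$.

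*(1 – A reference experiment)* For the plant $(\alpha,0)$ and the level $\alpha/4$, the controller has an admissible drift $v_1>0$. Let $y(t)=\alpha\sin\Omega t$, with $0<\Omega\le1$ and $2\alpha\Omega\le v_1/2$. Put $P=2\pi/\Omega$ and $\beta=e^P/\alpha^2$. For the plant $(\alpha,\beta)$, the level $1/4$, and the tolerance $\delta$, the controller has an admissible drift $v_2>0$. We take $v_1$ and $v_2$ below the respective values of $s_0$.

Choose $L\ge P$ with $\pi/L\le\min\{v_1/2,v_2,1/8\}$, and let $M(t)=\sin^2(\pi t/L)$. Run the controller on the plant $(\alpha,0)$ with exact perception and disturbance $(y+\dot y,M,0)$. This disturbance has speed at most $v_1$. Denote the state and input by $x^\circ$ and $u^\circ$. Then $|\dot x_1^\circ|\le3$.

For $j\ge1$, call the slot $I_j=[jL,(j+1)L]$ *clean* if $|x_1^\circ|\le\alpha/2$ on $[jL-P,(j+1)L]$, and *dirty* otherwise. A dirty slot produces an interval of length $\alpha/12$, inside $[(j-1)L,(j+2)L]$, on which $|x_1^\circ|>\alpha/4$. The number of dirty slots with $j\le N$ is therefore at most
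$$\frac{36}{\alpha}\,\mathcal T_{\alpha/4}\big((N+2)L\big).\tag{11}$$

*(2 – An indistinguishable experiment)* Fix a set $\mathcal J$ of slots. Run the controller on the plant $(\alpha,\beta)$, with disturbance $(0,0,M)$ on the slots of $\mathcal J$ and $(0,M,0)$ elsewhere. Since $M$ vanishes at the ends of each slot, this disturbance has speed at most $v_2$.

Let the perception error be $\Pi_{\mathcal B[\delta]}(\bar x-x)$. Here $\bar x$ is the response of the reference plant, with the reference disturbance, to the input applied so far. This error is non-anticipating and bounded by $\delta$.

We claim that, if all slots of $\mathcal J$ are clean, the controller with the same seed again produces $u^\circ$. Apply $u^\circ$ to the new plant. Then $\bar x=x^\circ$, $x_1=x_1^\circ-y$, and $x_2,x_2^\circ\in[0,3\alpha]$. If $t$ is in a clean slot, then on $[t-P,t]$ the signal $y$ attains both $\alpha$ and $-\alpha$, while $|x_1^\circ|\le\alpha/2$. Thus $x_1$ varies by at least $\alpha$ there, and
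$$x_2(t)\ge\alpha e^{-P}\int_{t-P}^t|\dot x_1|\ge\alpha^2e^{-P}=1/\beta.$$
The minimum in (10) therefore equals $M$ on the slots of $\mathcal J$, and $x_3=x_3^\circ$ at all times. Hence $\|x^\circ-x\|\le4\alpha=\delta$ and $\hat x=x^\circ$, which proves the claim.

Moreover, $|x_3-M|\le\sup|\dot M|\le1/8$. On the middle half of each slot of $\mathcal J$, we have $M\ge1/2$ and $x_3^*=0$. So, if all slots of $\mathcal J$ are clean, the second experiment satisfies
$$\mathcal T_{1/4}\big((N+1)L\big)\ge\frac L2\,\#\{j\le N:I_j\in\mathcal J\}.\tag{12}$$

*(3 – Deterministic controllers)* Let $\mathcal J$ be the set of all clean slots, which is not random. By (11), it has density one. Then (12) contradicts $\mathcal T_{1/4}(t)=o(t)$, which proves (b).

*(4 – Randomized controllers)* By (11), the number of dirty slots among the first $N^2$ is $o(N)$ almost surely. Choose $N_1<N_2<\cdots$ such that this number exceeds $4^{-i}N_i$, for $N=N_i$, with probability at most $4^{-i}$.

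Independently of the seed, let $\mathcal J_i$ be a uniformly random set of $N_i$ slots among the first $N_i^2$. It contains a dirty slot with probability at most $2\cdot4^{-i}$. Hence $\mathcal J=\bigcup_i\mathcal J_i$ contains one with probability at most $2/3$.

By Fubini's theorem, some fixed realization of $\mathcal J$ is entirely clean with probability at least $1/3$. On that event, (12) gives $\mathcal T_{1/4}((N_i^2+1)L)\ge LN_i/2$ for every $i$. This is not $o(\sqrt t)$, which proves (a). ∎

### B. The Tracking Level

**Proposition 2 (*Optimality of the level*).** Let $\lambda_0$ be a concave increasing bijection of $[0,\infty)$ with $\lambda_0(1)\ge1$. There is a plant with lag function $4\lambda_0$ and $s_0=1$ on which every controller, even one that knows the plant, has the following limitations.

(a) If $0<\lambda_0(v)\le1/4$, some disturbance of speed $v$ gives $\|z\|>\lambda_0(v)/2$ on a set of times of lower density at least $1/2$.

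(b) If $0<\delta\le1/4$, there are two experiments, with constant disturbances and perception errors of norm $\delta$, such that at every time one of them has $\|z\|\ge\delta$. □

*Proof.* Let $g$ be the odd extension of the convex function $\lambda_0^{-1}$, and take $\dot x=-(\tilde x_1,\tilde x_2,g(\tilde x_3))$. Its solutions from $\mathcal X_0$ are uniformly bounded. For $s\le1$ and $y\ge0$, we have $\lambda_0(s)\ge s$ and $g(y)\ge sy/\lambda_0(s)-s$. When $\|\dot u\|,\|\dot w\|\le s$, each $y=|\tilde x_i|$ thus obeys $\dot y\le-sy/\lambda_0(s)+2s$. Integration gives (2) with $\lambda=4\lambda_0$.

For (a), let $w_2$ move back and forth between $0$ and $1$ at speed $v$. In the band $|\tilde x_3|\le\lambda_0(v)/2$, we have $|g(\tilde x_3)|\le v/2$. During each ramp, $\tilde x_3$ therefore crosses this band at most once, at speed at least $v/2$. The crossing takes at most $2\lambda_0(v)/v\le1/(2v)$, which is half of the ramp.

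For (b), take $w=x(0)=(\pm\delta,0,0)$ and $\hat x-x=(\mp\delta,0,0)$, with the same seed. The two experiments give the same observations and inputs, and their optimal inputs differ by $2\delta$. ∎

Concavity gives $\lambda_0(Kv)\le K\lambda_0(v)$ for $K\ge1$. Both terms of (9) are therefore unavoidable, up to constants.

## VI. Application to a Weakly Damped Oscillator

Let $x\in\mathbb R^2$, $\mathcal C=[-1,1]$, $\mathcal W=[-1,1]^2$, and $h(u,w)=(u,0)+w$. Consider
$$\dot x=(-\tilde x_2,\tilde x_1)-\|\tilde x\|^2\tilde x,$$
with $\phi=0$ and $\psi(x)=\|x\|^2/2$. The plant is globally asymptotically stable, and the cost is strongly convex.

For $w=0$ and exact perception, the controller of [1] is $\dot u=-\eta x_1$ near the optimum. The linearized loop has characteristic polynomial $\zeta^3+\zeta+\eta$. It has a negative real root, and its roots sum to zero. The optimum is thus unstable for every gain $\eta>0$.

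On the other hand, when $\|\dot u\|,\|\dot w\|\le s$,
$$\tfrac{d}{dt}\|\tilde x\|\le-\|\tilde x\|^3+2s\le-s^{2/3}\|\tilde x\|+3s.$$
Hence $\lambda(s)=3s^{1/3}$ is a lag function. By Theorem 2, Algorithm 1 with $\eta=1$ attains a level of order $v^{1/3}+\delta$ for small $v$. On the plant $\dot x=-\tilde x$, the same controller attains order $v+\delta$.

## VII. Conclusions

We showed that, given the static data, one controller tracks the optimizer of every asymptotically stable plant under slow drift and small perception errors, outside a sparse set of times. For strongly convex costs, not knowing the time scales changes the worst-case tracking level only by a constant. The cost is an exceptional time of order $\sqrt t$, up to logarithms, and the need to randomize.

The estimates may take effect late, because pause lengths grow only logarithmically with time. Sharp finite-time bounds and the exact logarithmic factor in (8) remain open.

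## Appendix A: Proof of Lemma 1

We first record a standard uniformity property.

**Lemma 2 (*Uniform attraction*).** Let $\mathcal Y$ be $\mathbb R^n$ or $\mathcal C$, and let $\Theta$ be compact. Let $\dot y=g(y,\omega)$, $\omega\in\Theta$, be locally Lipschitz in $(y,\omega)$ and leave $\mathcal Y$ invariant. Suppose that $y^*(\omega)$ is continuous in $\omega$, is asymptotically stable, and attracts all points of $\mathcal Y$ within distance $r_0$.

Then the set $\mathcal D$ of pairs $(y,\omega)$ attracted to $y^*(\omega)$ is open in $\mathcal Y\times\Theta$. For every compact $\mathcal Q\subset\mathcal D$ and $\epsilon>0$, there is $t_\epsilon\ge1$ such that solutions from $\mathcal Q$ satisfy $\|y(t)-y^*(\omega)\|\le\epsilon$ for $t\ge t_\epsilon$. These solutions stay in a compact subset of $\mathcal D$. □

*Proof.* Fix $(y_0,\omega_0)\in\mathcal D$ and $\epsilon\le r_0$. By asymptotic stability, there are a closed ball $\mathcal N$ of $\mathcal Y$ about $y^*(\omega_0)$ and a time $T_0>0$ with two properties. The $\omega_0$-flow keeps $\mathcal N$ within $\epsilon/4$ of $y^*(\omega_0)$, and at time $T_0$ it maps $\mathcal N$ into its interior. The solution from $y_0$ is in this interior at some time $t'$.

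By continuous dependence, for $(y,\omega)$ near $(y_0,\omega_0)$, the solution is in $\mathcal N$ at time $t'$. Also, the $\omega$-flow maps $\mathcal N$ into itself at time $T_0$, while staying within $\epsilon$ of $y^*(\omega)$. By iteration, the solution stays within $\epsilon$ of $y^*(\omega)$ after time $t'$.

This shows that $\mathcal D$ is open, and a finite subcover of $\mathcal Q$ gives $t_\epsilon$. For the last claim, solutions from $\mathcal Q$ stay in the union of the image of $\mathcal Q\times[0,t_{r_0}]$ and the set $\{\|y-y^*(\omega)\|\le r_0\}$. ∎

We now prove Lemma 1, using Lemma 2 with $\omega=(u,w)$ and $\Theta=\mathcal C\times\mathcal W$.

*(1 – Boundedness)* The frozen solutions from $\mathcal X_0\times\Theta$ stay in a compact subset of $\mathcal D$. Choose $0<\rho\le\min\{1,r_0/2\}$ such that the closed $\rho$-neighborhood $\mathcal Q$ of this subset, in $\mathbb R^n\times\Theta$, lies in $\mathcal D$. Let the times $t_\epsilon$ refer to $\mathcal Q$.

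By Grönwall's inequality, there is a positive nondecreasing function $\Gamma$ with the following property. Suppose that a solution starts in $\mathcal Q$, that $\|\dot u\|,\|\dot w\|\le s$ on $[0,t]$, and that $s\Gamma(t)\le1$. Then $(x,\omega)$ and $\tilde x$ stay within $s\Gamma(t)$ of their values on the frozen solution.

Put $s_0=\rho/\Gamma(t_{r_0/2})$. An excursion of a gated solution outside $\mathcal X_0$ starts in $\mathcal X_0$ and has constant input. It thus stays in $\mathcal Q$ during its first $t_{r_0/2}$ time units. It cannot last longer, since at that time $\|\tilde x\|\le r_0$. Hence $(x,\omega)\in\mathcal Q$ at all times, and we let $\mathcal K$ be the projection of $\mathcal Q$ on $\mathbb R^n$.

*(2 – The lag function)* Let $\Delta$ be the maximum of $\|\tilde x\|$ on $\mathcal Q$, and let $\Gamma_1=(1+\Delta)\Gamma$. After an interval of length $t$ with speeds at most $s$, the norm of the lag exceeds that of the frozen solution by at most $s\Gamma_1(t)$. This follows from Step 1 if $s\Gamma(t)\le1$, and from $\|\tilde x\|\le\Delta$ otherwise. Define
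$$\lambda(s)=2\inf_{\epsilon>0}\big\{\epsilon+s\,t_\epsilon+s\,\Gamma_1(t_\epsilon)\big\}.$$
This function is positive and nondecreasing, and $\lambda(0^+)=0$. Choose $\epsilon$ for which the expression in braces is at most $\lambda(s)$. Then $t_\epsilon\le\lambda(s)/s$. Comparison with a frozen solution on $[t_2-t_\epsilon,t_2]$ gives $\|\tilde x(t_2)\|\le\lambda(s)$, which implies (2).

*(3 – Exponentially stable plants)* There is $t_*>0$ such that every frozen solution from $\mathcal Q$ has at most half its initial lag at all times $t\ge t_*$. This follows from the exponential bound if $\|\tilde x(0)\|\le r_0$, and from the definition of $t_{r_0/2}$ otherwise.

Split any interval of length at least $t_*$ into pieces with lengths in $[t_*,2t_*]$, and compare with a frozen solution on each piece. This gives
$$\|\tilde x(t_2)\|\le\tfrac12\|\tilde x(t_1)\|+2s\Gamma_1(2t_*).$$
So $T=t_*+2\Gamma_1(2t_*)$ works. ∎

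## Appendix B: Proof of Theorems 1 and 2

The proof has seven steps. Let $d=\max\{1,\operatorname{diam}\mathcal C\}$, and let the signals be $(v,\delta)$-bounded. In Steps 1–5 we suppose that a power of two $s_*$ and a number $\sigma$ satisfy the following conditions, where $\lambda_*=\lambda(s_*)$.

- **(H1)** $v\le s_*\le s_0$, $\ 3\lambda_*\le r_0/4$, and $\sigma\ge\delta+(3+2\ell_h)\lambda_*$.
- **(H2)** For all $k$ above a deterministic threshold, every run with speed $s_*$ in round $k$ satisfies $\|G(u,w_t)\|\le\sigma$ from $k$ time units after its start until its end.

Call a time *bad* if $\max\{\|\tilde x\|,\|G(u,w_t)\|\}>47b^2\sigma$. We show that the bad times in $[0,t]$ have measure $O(\sqrt t\log^4t)$ almost surely. Steps 6–7 then supply $s_*$ and $\sigma$.

*(1 – Increments during a pause)* Choose powers of two
$$\tau_*\in[\lambda_*/s_*,\,2\lambda_*/s_*),\qquad r_*\in[6b\sigma,\,12b\sigma).$$
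Let $g_k=|\mathcal G_k|\le1+2\log_2k$. Round $k$ starts no earlier than time $k-1$. Hence, for all $k$ above a deterministic threshold, the bounds $v,\delta$ and (H2) are in force, and
$$s_*,\tau_*,r_*,2r_*\in\mathcal G_k,\qquad k\ge t(s_*),\qquad\frac d{\sqrt k}\le s_*,\qquad de^{-\sqrt k}\le\frac{\sigma}{4\ell_h}.$$
We consider only such rounds. Define the deterministic functions
$$D_\tau(u,t)=\|h(u,w_{t+\tau})-h(u,w_t)\|,\qquad D_\tau(t)=\max_{u\in\mathcal C}D_\tau(u,t).$$
The first is $2\ell_h$-Lipschitz in $u$. Moreover, $D_\tau(t)\le\operatorname{diam}\mathcal S$ and $D_{\tau_*}(t)\le\ell_hv\tau_*\le2\ell_h\lambda_*$.

If $u$ is constant on $[t,t+\tau]$, then
$$x(t+\tau)-x(t)=h(u,w_{t+\tau})-h(u,w_t)+\tilde x(t+\tau)-\tilde x(t).\tag{13}$$
If also $\|\tilde x\|\le3\lambda_*$ at both ends, then
$$\big|\,\|\hat x(t+\tau)-\hat x(t)\|-D_\tau(u,t)\,\big|\le6\lambda_*+2\delta\le2\sigma.\tag{14}$$

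*(2 – Bounds on the records)* Consider any cycle, and let $t$ be the end of its run. On $[t,t+3k]$, we have $\|\dot u\|\le s_*$. By (3), $\|\tilde x\|\le3\lambda_*$ on $[t+k,t+3k]$.

Thus $\chi=1$ during the transfer, which ends within $\sigma/(4\ell_h)$ of $\bar u$. Also, (14) applies to every $B_\tau$. Throughout the round, we therefore have
$$R_{\tau_*}\le3\sigma,\qquad R_\tau\le\operatorname{diam}\mathcal S+2\sigma\quad(\tau\in\mathcal G_k).\tag{15}$$
Call a cycle *informative* if it increases some record by more than $\sigma$. By (15), round $k$ has at most $g_k(2+\operatorname{diam}\mathcal S/\sigma)$ informative cycles.

*(3 – Bad times raise alarms)* Suppose that a cycle has $r\le r_*$ and $U\ge2k$, and raises no alarm. Then $A_{\tau_*}\le3\sigma+r_*$. On the other hand, (13) and (2) give
$$A_{\tau_*}\ge\tfrac12\|\tilde x(t)\|-\lambda_*-2\ell_h\lambda_*-2\delta\ge\tfrac12\|\tilde x(t)\|-2\sigma.$$
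Hence $\|\tilde x(t)\|\le10\sigma+2r_*\le34b\sigma$. By (6),
$$\|G(u(t),w_t)\|\le r_*+b(34b\sigma+\delta)\le47b^2\sigma.$$
So the run does not end at a bad time.

*(4 – The pair $(r_*,s_*)$ is eventually never discarded)* Consider a cycle that uses this pair and starts at time $t_0$. Probabilities in this step are conditional on the past at $t_0$. Using the records at time $t_0$, define
$$\mathcal E=\{t':D_\tau(t')>R_\tau+4\sigma\text{ for some }\tau\in\mathcal G_k\}.$$
This set is determined at time $t_0$, because $w$ is a fixed function.

Suppose that $U\ge2k$, and let $t=t_0+U$. By (3), $\|\tilde x\|\le3\lambda_*$ on $[t,t+k]$. By (H2) and (6), $\|\hat G(t)\|\le2b\sigma<r_*$. By (14), $A_\tau\le D_\tau(t)+2\sigma$. An alarm therefore implies $t\in\mathcal E$. Since $U$ is memoryless,
$$\mathbb P(\text{alarm})\le\mathbb P(U\ge2k,\ t_0+U\in\mathcal E)\le\mathbb P(t_0+U+2k\in\mathcal E).\tag{16}$$

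Now let $U$ be arbitrary, and suppose that $t+2k\in\mathcal E$. Choose $\tau$ and $u'$ with $D_\tau(u',t+2k)>R_\tau+4\sigma$. By compactness, there is $p>0$, independent of $k$ and $u'$, such that $\|\bar u-u'\|\le\sigma/(4\ell_h)$ with probability at least $p$. In that case the input during the second pause is within $\sigma/(2\ell_h)$ of $u'$, and (14) gives
$$B_\tau\ge D_\tau(u',t+2k)-3\sigma>R_\tau+\sigma.$$
The cycle is then informative. If $h$ is additive, $D_\tau(u,t)$ does not depend on $u$, and the same conclusion holds with $p=1$ and no transfer. Together with (16), this yields
$$\mathbb P(\text{alarm})\le p^{-1}\,\mathbb P(\text{the cycle is informative}).$$

Sum over the cycles and take expectations. By Step 2, the expected number of alarms of $(r_*,s_*)$ in round $k$ is $O(\log k)$. By Markov's inequality, the pair is discarded with probability $O(k^{-2}\log k)$. By the Borel–Cantelli lemma, this happens in only finitely many rounds.

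*(5 – Measure of the bad times)* Call a cycle *regular* if its pair is $(r_*,s_*)$ or precedes it in the list. This is known at the start of the cycle. Regular cycles have $r\le r_*$, and they raise at most $g_k^2k^2$ alarms in round $k$. By Step 4, almost surely all cycles of all late rounds are regular.

Condition on the past at the start $t_0$ of a regular cycle. Since the errors are non-anticipating, the path of $(x,u)$ during the run is the restriction to $[t_0,t_0+U]$ of a path that does not depend on $U$. Let $Z(a)=1$ if $a\ge2k$ and $t_0+a$ is bad on this path, and let $Z(a)=0$ otherwise. By Step 3,
$$\mathbb E\int_0^UZ(a)\,da=\int_0^\infty Z(a)e^{-a/2^k}da=2^k\,\mathbb EZ(U)\le2^k\,\mathbb P(\text{alarm}).$$

The sum of the integrals $\int_0^UZ$ over the regular cycles of round $k$ thus has mean at most $2^kg_k^2k^2$. It exceeds $2^kk^4$ with probability at most $g_k^2/k^2$, which is summable. The remaining time in a cycle consists of at most $2k$ units at the start of the run and $3k$ units after it. Almost surely, the bad times of round $k$ therefore have measure at most $2^k(k^4+5k)$ for all large $k$.

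The runs of round $k$ have total length with mean $4^k$ and variance $8^k$. By Chebyshev's inequality and the Borel–Cantelli lemma, this length is eventually at least $4^k/2$. A large time $t$ in round $k$ thus satisfies $2^k\le\sqrt{8t}$. Summing over rounds, the bad times in $[0,t]$ have measure $O(2^kk^4)=O(\sqrt t\log^4t)$.

*(6 – Proof of Theorem 1)* The map $G$ is Lipschitz on $\mathcal C\times\mathcal W$, and $J(w)$ is the only zero of $G(\cdot,w)$. By compactness, $J$ is continuous, and $\|u-J(w)\|$ is uniformly small when $\|G(u,w)\|$ is small. Also,
$$\|z\|\le\|\tilde x\|+(1+\ell_h)\|u-J(w_t)\|.\tag{17}$$
We can thus choose $\sigma>0$ such that $\|z\|\le\varepsilon$ at all times that are not bad.

By Lemma 2 with $\mathcal Y=\mathcal C$, there is $T_1$ such that every solution of $\dot u=G(u,w)$ with constant $w$ has $\|G\|\le\sigma/2$ at time $T_1$. By Grönwall's inequality, there is $\gamma>0$ with the following property. If $u$ stays in $\mathcal C$ and
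$$\|\dot u-G(u,w)\|\le\gamma,\qquad\|\dot w\|\le\gamma\tag{18}$$
on an interval of length $T_1$, then $\|G\|\le\sigma$ at its end. Put
$$\delta=\min\{\sigma/2,\ \gamma/(2b),\ r_0/4\}.$$
So far, only $\varepsilon$ and the static data have been used.

Given a plant, choose a power of two $s_*\le s_0$ with $(3+2\ell_h)\lambda_*\le\delta$, and put $v=s_*\min\{1,\gamma/d\}$. Then (H1) holds.

After the first $t(s_*)$ time units of a run with speed $s_*$, (3) and (6) give $\chi=1$ and $\|\hat G-G\|\le2b\delta\le\gamma$. Since $\|\hat G\|\le d$, (7) reads $\dot u=\nu(t)\hat G$ with $s_*/d\le\nu(t)\le ks_*$. In the time variable $\int\nu\,dt$, both inequalities in (18) hold. Hence $\|G\|\le\sigma$ from $t(s_*)+T_1d/s_*$ time units after the start of the run. This proves (H2), and Step 5 gives (8).

*(7 – Proof of Theorem 2)* Let $\theta=1-\sqrt{1-2\eta\mu+\eta^2\ell^2}\in(0,1]$. By Assumption 4, $u\mapsto u+G(u,w)$ is a contraction with factor $1-\theta$. Its fixed point $J(w)$ is therefore Lipschitz in $w$, with constant $\ell_J=\eta\ell_F\ell_h/\theta$. Moreover, with $\tilde u=u-J(w)$,
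$$\tilde u^\top G\le-\theta\|\tilde u\|^2,\qquad\theta\|\tilde u\|\le\|G\|\le2\|\tilde u\|.\tag{19}$$

Let $\kappa=\max\{1,12\ell_J/\theta\}$, and let $s_*$ be the power of two in $[\kappa v,2\kappa v)$. Put
$$E=b(3\lambda_*+\delta),\qquad\sigma=\frac{4b}{\theta}\big(\delta+(3+2\ell_h)\lambda_*\big).$$
If $K\ge2\kappa$, the hypotheses of the theorem imply (H1).

Consider a run with speed $s_*$ in a round with $1/k\le E$. After $t(s_*)$ time units, $\chi=1$ and $\|\hat G-G\|\le E$. Whenever $\|\tilde u\|\ge2E/\theta$, (19) then gives
$$\tilde u^\top\hat G\le-\tfrac\theta2\|\tilde u\|^2,\qquad\max\{\|\hat G\|,1/k\}\le3\|\tilde u\|.$$
By (7),
$$\frac d{dt}\|\tilde u\|\le-\frac{\theta s_*}{6}+\ell_Jv\le-\frac{\theta s_*}{12}.$$
After a further $12d/(\theta s_*)$ time units, and until the run ends, we thus have $\|\tilde u\|\le2E/\theta$ and $\|G\|\le4E/\theta\le\sigma$. This proves (H2).

At times that are not bad, (17) and (19) give
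$$\|z\|\le47b^2\Big(1+\frac{1+\ell_h}{\theta}\Big)\sigma.$$
Since $\lambda_*\le\lambda(2\kappa v)$, this is at most $K(\lambda(Kv)+\delta)$ for
$$K=\max\Big\{2\kappa,\ \frac{188\,b^3(2+\ell_h)(3+2\ell_h)}{\theta^2}\Big\}.$$
Step 5 completes the proof. ∎
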